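\documentclass[a4paper,11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption A}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Nearly Tight Lower Bounds for Deterministic Variable Sample Size Methods in a Dimension Independent of the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of minimizing an average of $N$ convex, $1$-Lipschitz functions over the unit ball of $\mathbb{R}^n$ to accuracy $\varepsilon$. For all $N\geq 2$, all sufficiently large $n$ and all sufficiently small $\varepsilon$, with no relation among the three, we prove that every deterministic method needs at least
$cN\min\{1/\varepsilon,\, n\ln(1/\varepsilon)\}/\ln^5\min\{n,1/\varepsilon\}$
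evaluations of single components in the worst case. This holds even if proximal points of the components are available. Full sample methods attain the bound up to a power of $\ln n$: with subgradients alone if $\varepsilon\leq 1/n$, and with proximal points for every $\varepsilon$. In these regimes no deterministic rule for choosing the sample, however adaptive, can save more than this factor. For convex quadratic components with Hessians bounded by the identity, the complexity is $N\min\{n,\varepsilon^{-1/2}\}$ up to a factor of the same kind. Earlier tight bounds for unrestricted deterministic methods require a dimension proportional to the total number of evaluations. The construction given here only requires it to exceed the number of passes through the data by logarithmic factors.
\end{abstract}

\section{Introduction}

The subject of this paper is the finite sum problem
\begin{equation}
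\min_{x\in\Omega} f(x)=\frac{1}{N}\sum_{i=1}^N f_i(x),
\label{prob}
\end{equation}
where $\Omega$ is the Euclidean unit ball in $\mathbb{R}^n$ and the components $f_i:\mathbb{R}^n\to\mathbb{R}$ are convex and possibly nonsmooth. The optimal value is denoted by $f^*$. Such problems arise as sample average approximations of stochastic programs and in empirical risk minimization. When $N$ is large, the cost of a method is usually measured by the number of evaluations of single components (FEV).

Variable sample size (VSS) methods try to reduce this cost by evaluating only some of the components at each iteration. Kreji\'c, Krklec Jerinki\'c and Ostoji\'c \cite{KKO} combined this idea with spectral projected subgradient steps and proved convergence. Their experiments ask whether varying the sample remains useful for nonsmooth finite sums, and they show clear savings over the full sample version of the same method. The optimal VSS strategy is left open in \cite{KKO}. Behind it lies a question that does not depend on any particular algorithm: how much can the best choice of samples save over the best full sample method? We answer its worst-case version for deterministic methods, up to logarithmic factors, when the accuracy is high or proximal points are available.

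For a single function, the number of subgradients needed at high accuracy is of order $n\ln(1/\varepsilon)$, see \cite{NY}, \cite{BGP}. Hence a full sample cutting plane method solves \eqref{prob} with $O(Nn\ln(1/\varepsilon))$ evaluations. Dong, Jiang, Lee, Padmanabhan and Ye \cite{DJLPY} improve this when each $f_i$ depends on few variables, and note that their bound gives no gain when all components depend on all variables. Their accompanying lower bound places no restriction on the ambient dimension.

Lower bounds for deterministic finite sum methods were given by Agarwal and Bottou \cite{AB} in infinite dimension. The closest earlier work is that of Woodworth and Srebro \cite{WS}. They proved the bounds $\Omega(N/\varepsilon)$ for Lipschitz components and $\Omega(N/\sqrt{\varepsilon})$ for smooth ones, and these are tight when proximal points are available. Their proof repeatedly selects a direction orthogonal to all the points evaluated so far. It therefore needs a dimension proportional to the total number of evaluations, and in dimension $n$ it certifies only $O(n)$ of them. Constructions based on nearly orthogonal directions \cite{WS}, \cite{BJLLS}, \cite{CJJS} need a dimension at least quadratic in the length of their chain of hidden directions. Other bounds, such as those in \cite{HXZ}, restrict the iterates to a linear span.

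In many applications, including all the data sets in \cite{KKO}, $N$ is much larger than $n$. A method can then evaluate different components at different points and span $\mathbb{R}^n$ within a small part of one pass, after which no orthogonal direction is left. We show that this freedom is of almost no use. In our hard instances the solution satisfies a hidden linear system. Each component receives its own combinations of the equations, and these combinations vanish at the points where that component has already been evaluated. The main difficulty is to keep them well conditioned through nearly $n$ passes.

The contributions are the following. In all of them $N\geq2$ is arbitrary, $n$ and $1/\varepsilon$ exceed absolute constants, and the methods are deterministic but otherwise unrestricted.
\begin{itemize}
\item[i)] For $1$-Lipschitz components with subgradient and proximal evaluations, the complexity is $N\min\{1/\varepsilon,n\ln(1/\varepsilon)\}$ up to a factor $O(\ln^5 n)$;
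\item[ii)] For $\varepsilon\leq1/n$ and subgradient evaluations alone, the full sample center of gravity method is optimal up to a factor $O(\ln^6 n)$, which depends neither on $N$ nor on $\varepsilon$;
\item[iii)] For convex quadratic components with Hessians bounded by the identity, the complexity is $N\min\{n,\varepsilon^{-1/2}\}$ up to a factor $O(\ln^5 n)$.
\end{itemize}

Several tools are borrowed. Modifying the components that have not been evaluated recently is the idea of \cite{WS}, and nesting hard instances on decreasing scales goes back to \cite{NY}. The combinations of equations are produced by recursive least squares with directional forgetting \cite{Kul}, whose energy identities are classical \cite{HSK}. Traces of resolvents are used as potentials in the spirit of \cite{BSS}, \cite{SV}. The new ingredients are the use of such a filter as a resisting oracle, and the system of queues and teams that lets all $N$ components share the same $O(n)$ equations.

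Section 2 describes the class of methods and the resisting procedure. The lower bounds are proved in Section 3 and compared with full sample methods in Section 4. Section 5 contains the conclusions.

\section{The Method}

Throughout the paper $\|\cdot\|$ is the Euclidean or spectral norm, $B(x,r)$ is a closed ball, and $c,C$ are positive absolute constants that may change from line to line. For $y\in\mathbb{R}^n$ we write $\bar y=(y,1)\in\mathbb{R}^{n+1}$. The methods under consideration have the following form.

\medskip
\noindent{\bf Algorithm 1: DVSS}\\
({\bf D}eterministic {\bf V}ariable {\bf S}ample {\bf S}ize Method with Budget $Q$)
\begin{itemize}
\item[S0] \textit{Initialization.} Set $k=0$.
\item[S1] \textit{Choice.} As a function of the answers received so far, either return $\hat x\in\Omega$ and stop, or choose an index $i$, a point $x\in\mathbb{R}^n$ and $\lambda\geq0$. Stopping is mandatory if $k=Q$.
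\item[S2] \textit{Evaluation.} Receive the point $y=\arg\min_{u}\{\lambda f_i(u)+\frac12\|u-x\|^2\}$, the value $f_i(y)$ and some $g\in\partial f_i(y)$.
\item[S3] Set $k:=k+1$ and go to S1.
\end{itemize}

For $\lambda=0$ we have $y=x$, so Step S2 is an ordinary subgradient evaluation. For $\lambda>0$ it is a proximal evaluation. Evaluating an average over a sample $\mathcal{N}_k$ amounts to $|\mathcal{N}_k|$ executions of Step S2. No limit is placed on memory or computation, so spectral steps, line searches, bundles and adaptive deterministic samples are all allowed. A method \emph{has accuracy $\varepsilon$} on a class of problems if $f(\hat x)-f^*\leq\varepsilon$ for every problem in the class and every admissible choice of subgradients.

Hard problems will be built while the method runs. Each evaluation is answered using the current functions, and the pair $(i,y)$ from Step S2 is then called a \emph{pin}. The functions may be changed later according to the following rule.
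\begin{equation}
\text{The $f_i$ stay convex and only increase, and $f_i(y)$ is frozen at every pin $(i,y)$.}
\label{rule}
\end{equation}
All earlier answers remain correct under this rule. Indeed, if $\tilde f_i\geq f_i$ and $\tilde f_i(y)=f_i(y)$, then $\partial f_i(y)\subseteq\partial\tilde f_i(y)$, and $y$ still solves the problem in Step S2.

Let $n$ be large, and let $c_1\in(0,1/4]$ be a small absolute constant, fixed in the proof of Proposition \ref{game}. We use the parameters
\begin{gather*}
T=\lfloor c_1n\rfloor,\qquad S=\lceil\log_2(4n+5)\rceil,\qquad \delta=\frac{1}{200S},\qquad J=\Big\lceil\frac{10\ln n}{\delta}\Big\rceil,\\
b=\lceil250\ln n\rceil,\qquad t=\lceil\log_2(4n)\rceil,\qquad K=\Big\lfloor\frac{T}{tJb}\Big\rfloor-1\geq\frac{cn}{\ln^4n}.
\end{gather*}

A \emph{filter} is a pair $(G,M)$ of matrices of order $n+1$, with $G$ symmetric and positive definite. Initially $G=I/(4n+4)$ and $M=I$. Two updates are allowed.

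\emph{Forgetting} a vector $v$ leaves $M$ unchanged and sets
\begin{equation}
G_+=G+\delta\,\frac{ww^T}{w^TG^{-1}w},\qquad w=Mv.
\label{forget}
\end{equation}
Nothing is done if $w=0$.

\emph{Measuring} with a vector $z$ sets, for $\gamma=1+z^TGz$,
\begin{equation}
a=\frac{M^Tz}{\sqrt\gamma},\qquad M_+=M-\frac{Gz}{\sqrt\gamma}\,a^T,\qquad G_+=G-\frac{Gzz^TG}{\gamma}.
\label{measure}
\end{equation}
Notice that $G_+^{-1}=G^{-1}+zz^T$. We say that the vector $a$ is \emph{emitted}. A \emph{cycle} consists of at most one forgetting followed by $b$ measurements.

A \emph{team} is a tuple $\Gamma=(i_1,\ldots,i_t)\in\{1,\ldots,N\}^t$, with repetitions allowed. The next procedure receives pins from a player and builds two families of functions, $p_i$ (piecewise linear) and $q_i$ (quadratic).

\medskip
\noindent{\bf Algorithm 2: RES}\\
({\bf Res}isting Procedure)
\begin{itemize}
\item[S0] \textit{Initialization.} A matrix $Z\in\{-1,1\}^{T\times(n+1)}$ is given. Each of the $N^t$ teams gets its own filter. Each index $i$ gets an empty queue, the functions $p_i=q_i=0$ and the subspace $V_i=\{0\}$. The orthogonal projector onto the current $V_i$ is denoted by $P_i$.

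\item[S1] \textit{Pin.} If the player has finished, go to S3. Otherwise receive a pin $(i,y)$. If $\bar y\notin V_i$, append the unit vector in the direction $(I-P_i)\bar y$ to queue $i$ and replace $V_i$ by $V_i+\mathrm{span}\{\bar y\}$.

\item[S2] \textit{Rounds.} While at least $\lfloor N/2\rfloor$ queues are nonempty, play the following round. Remove the first vector $v_i$ from each nonempty queue. Every team $(i_1,\ldots,i_t)$ runs $tJ$ cycles, measuring with the next $tJb$ rows of $Z$, which are the same for all teams. For $l=1,\ldots,t$, it forgets $v_{i_l}$ in $J$ of these cycles; this forgetting is omitted if queue $i_l$ was empty. When the loop ends, go to S1.

\item[S3] \textit{Last round.} Every team runs one cycle without forgetting, using the next $b$ rows of $Z$. Stop.
\end{itemize}
\noindent\textit{Assignment rule.} In each round, including the last one, an index is \emph{idle} if its queue is empty at the start of the round. If a team has an idle member, let $i$ be the first one. For every vector $a$ that the team emits in this round, put $\tilde a=(I-P_i)a$ and update
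\begin{equation}
p_i(y):=p_i(y)+\frac{|\tilde a^T\bar y|}{3n\,tN^{t-1}},\qquad
q_i(y):=q_i(y)+\frac{(\tilde a^T\bar y)^2}{18n\,tN^{t-1}}.
\label{assign}
\end{equation}
We then say that $a$ is \emph{assigned} to $i$. If the team has no idle member, its vectors from this round are discarded.

\medskip
A few comments are in order. Since $\tilde a\perp V_i$, both families obey the rule \eqref{rule}. A pin makes at most one more queue nonempty, and a round makes none. Hence every round in Step S2 starts with exactly $\lfloor N/2\rfloor$ nonempty queues, and at least $N/2$ indices are idle in every round. Each round in Step S2 removes $\lfloor N/2\rfloor\geq N/3$ vectors. Thus $KN/3$ pins cause at most $K$ such rounds, and the $T$ rows of $Z$ suffice.

The hidden solution satisfies $Z\bar y=0$. Forgetting drives $Mv$ almost to zero, so later emitted vectors are almost orthogonal to $v$ and the correction $P_ia$ is negligible. On the other hand, while $G$ stays bounded, the filter can move $M\bar y$ away from $\bar y$ only by emitting vectors that penalize $y$. These vectors go to a member of the team whose own pins have already been processed. A team is needed because a single index is not idle in every round.

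\section{Complexity}

We consider two classes of problems.

\begin{assumption}
The functions $f_i:\mathbb{R}^n\to\mathbb{R}$, $i=1,\ldots,N$, are convex and $1$-Lipschitz.
\label{lip}
\end{assumption}

\begin{assumption}
The functions $f_i$, $i=1,\ldots,N$, are quadratic and $0\preceq\nabla^2f_i\preceq I$.
\label{quad}
\end{assumption}

Other radii and constants reduce to these by scaling. The main result is the following.

\begin{theorem}
There are absolute constants $c,\varepsilon_0>0$ and $n_0$ with the following property. Let $N\geq2$, $n\geq n_0$, $0<\varepsilon\leq\varepsilon_0$ and $\ell=\ln\min\{n,1/\varepsilon\}$. If a DVSS method with budget $Q$ has accuracy $\varepsilon$ on all problems \eqref{prob} that satisfy Assumption A\ref{lip}, then
\begin{equation}
Q\geq\frac{cN}{\ell^5}\min\Big\{\frac1\varepsilon,\;n\ln\frac1\varepsilon\Big\}.
\label{mainlip}
\end{equation}
If it has accuracy $\varepsilon$ on all problems that satisfy Assumption A\ref{quad}, then
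\begin{equation}
Q\geq\frac{cN}{\ell^5}\min\Big\{\frac1{\sqrt\varepsilon},\;n\Big\}.
\label{mainquad}
\end{equation}
\label{main}
\end{theorem}

The proof occupies the rest of this section, where $n$ is always larger than a suitable absolute constant. We start with three deterministic properties of a filter.

\begin{proposition}
Consider any finite sequence of updates \eqref{forget} and \eqref{measure}, and let $u\in\mathbb{R}^{n+1}$.
\begin{itemize}
\item[a)] Summing over all measurements, $\sum(a^Tu)^2\leq\sum(z^Tu)^2$.
\item[b)] After a unit vector $v$ has been forgotten $J$ times, the vectors emitted later satisfy $\sum(a^Tv)^2\leq n^{-8}$.
\item[c)] As long as $\tr G\leq1$, we have $\|u-Mu\|\leq\sum|a^Tu|$, where the sum is over the vectors emitted so far.
\end{itemize}
\label{filter}
\end{proposition}

\begin{proof}
a) Put $e=u-Mu$ and $E=e^TG^{-1}e$. Initially $E=0$. Forgetting does not increase $E$, because $G_+\succeq G$. For a measurement consider
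$$\Phi(\xi)=(\xi-e)^TG^{-1}(\xi-e)+(z^Tu-z^T\xi)^2.$$
Since $z^Tu-z^Te=z^TMu$, the minimizer of $\Phi$ is $e+Gz(z^TMu)/\gamma=e_+$, and the minimal value is $(z^TMu)^2/\gamma=(a^Tu)^2$. Therefore
$$\Phi(\xi)=(a^Tu)^2+(\xi-e_+)^TG_+^{-1}(\xi-e_+).$$
Taking $\xi=0$ gives $E+(z^Tu)^2=(a^Tu)^2+E_+$. Summation and $E\geq0$ prove the claim.

b) Put $\kappa=(Mv)^TG^{-1}(Mv)$, so that initially $\kappa=4n+4$. Forgetting any vector does not increase $\kappa$. Forgetting $v$ divides it by $1+\delta$, by the Sherman--Morrison formula. For a measurement we have $M_+=G_+G^{-1}M$, and hence
$$\kappa_+=(Mv)^TG^{-1}G_+G^{-1}(Mv)=\kappa-(a^Tv)^2.$$
Thus the sum in question is at most $(4n+4)(1+\delta)^{-J}\leq n^{-8}$.

c) A measurement changes $Mu$ by $-(a^Tu)Gz/\sqrt\gamma$, and $\|Gz\|^2\leq\|G\|\,z^TGz\leq\gamma$. Forgetting does not change $Mu$.
\end{proof}

Next we show that random measurements keep $G$ bounded, no matter which vectors are forgotten. Let $z$ have independent uniform entries in $\{-1,1\}$, and let $A,W\succeq0$ with $\tr A\leq1$. Then
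\begin{equation}
P\left(\frac{z^TWz}{1+z^TAz}\geq\frac{\tr W}{50}\right)\geq\frac1{24}.
\label{smallball}
\end{equation}
Indeed, $z^TWz$ has mean $\tr W$ and second moment at most $(\tr W)^2+2\tr W^2\leq3(\tr W)^2$. By the Paley--Zygmund inequality, $z^TWz\geq\frac12\tr W$ with probability at least $1/12$. By Markov's inequality, $z^TAz>24$ with probability at most $1/24$.

\begin{proposition}
Suppose that a filter runs at most $n$ cycles, that the measurement vectors are independent uniform sign vectors, and that each forgotten vector is determined by the past. Then, with probability at least $1-Sn^{-9}$, we have $\tr G\leq1$ at all times.
\label{trace}
\end{proposition}

\begin{proof}
For $s=0,\ldots,S$ define
$$\theta_s=2^s-1,\qquad A_s=(G^{-1}+\theta_sI)^{-1},\qquad\varphi_s=\tr A_s.$$
Then $\varphi_0=\tr G$, and $\varphi_S\leq(n+1)/\theta_S\leq1/4$ at all times. Moreover, $A_s-A_{s+1}=2^sA_sA_{s+1}\preceq2^sA_s^2$, so
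\begin{equation}
\tr A_s^2\geq2^{-s}(\varphi_s-\varphi_{s+1}).
\label{scales}
\end{equation}
Put $\beta=1/(4S)=50\delta$ and $h_s=1/4+2(S-s)\beta\leq3/4$. We will show that, with the stated probability, at the start of every cycle
\begin{equation}
\varphi_s\leq h_s-\beta,\qquad s=0,\ldots,S-1.
\label{inv}
\end{equation}
This is true initially, since $\varphi_s\leq\tr G=1/4$.

Consider a cycle that starts with \eqref{inv}. Forgetting adds to $G$ a matrix $\delta\xi\xi^T$ with $\xi^TG^{-1}\xi=1$. The function $G\mapsto\tr\big(G(I+\theta_sG)^{-1}\big)=\varphi_s$ is concave, with gradient $(I+\theta_sG)^{-2}$. Since $\|G\|\leq1$, the increase of $\varphi_s$ is at most
$$\delta\,\xi^T(I+\theta_sG)^{-2}\xi\leq\delta\max_{0\leq\sigma\leq1}\frac{\sigma}{(1+\theta_s\sigma)^2}\leq\frac{\delta}{1+\theta_s}=\delta2^{-s}.$$
A measurement decreases $\varphi_s$ by $z^TA_s^2z/(1+z^TA_sz)$. Consequently $\varphi_s\leq h_s$ for all $s\leq S$ during the whole cycle.

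Call a measurement \emph{effective for $s$} if it decreases $\varphi_s$ by at least $\tr A_s^2/50$. By \eqref{smallball}, the conditional probability that the cycle contains no such measurement is at most $(23/24)^b\leq n^{-10}$.

Suppose that the cycle contains a measurement effective for some $s<S$, but ends with $\varphi_s>h_s-\beta$. Measurements only decrease $\varphi_s$, so just before the effective one we had
$$\varphi_s-\varphi_{s+1}>h_s-\beta-h_{s+1}=\beta.$$
By \eqref{scales}, that measurement decreased $\varphi_s$ by at least $\beta2^{-s}/50=\delta2^{-s}$. Thus $\varphi_s$ did not increase over the cycle, which contradicts \eqref{inv}. A union bound over $S$ values of $s$ and at most $n$ cycles completes the proof.
\end{proof}

We can now analyze Algorithm RES. Let $p$ and $q$ denote the averages of the final functions $p_i$ and $q_i$, respectively.

\begin{proposition}
Let $N\geq2$. Consider a deterministic player who may see all the current functions $p_i,q_i$, submits at most $KN/3$ pins, and names a finitely supported probability measure $\pi$ on $\mathbb{R}^n$ before Step S3. Then there is a matrix $Z$ for which the following statements hold.
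\begin{itemize}
\item[a)] At all times, each $p_i$ is convex and $1$-Lipschitz, and $q_i(y)=\|R_i\bar y\|^2$ for some matrix $R_i$ with $\|R_i\|^2\leq1/2$.
\item[b)] There is $y^*$ with $\|y^*\|\leq1$, $p(y^*)\leq n^{-3}$ and $q(y^*)\leq n^{-5}$.
\item[c)] For all $y$ outside a set of $\pi$-measure at most $n^{-7}$,
\begin{equation}
p(y)\geq\frac{1}{70\,tn},\qquad q(y)\geq\frac{1}{5000\,tn^2}.
\label{large}
\end{equation}
\end{itemize}
\label{game}
\end{proposition}

\begin{proof}
Draw the entries of $Z$ independently and uniformly from $\{-1,1\}$. The probability space is finite, and every decision of the player depends only on the rows already used.

We first bound the corrections $a-\tilde a=P_ia$. Fix a team. If $a$ is assigned to $i$, then $i$ is idle. Hence every vector of the orthonormal basis of $V_i$ built in Step S1 has been forgotten $J$ times by this team in earlier rounds. There are at most $t(n+1)$ such basis vectors for the whole team. Proposition \ref{filter} b) gives $\sum\|a-\tilde a\|^2\leq t(n+1)n^{-8}$, where the sum is over the assigned vectors of the team. There are at most $n$ of these, so
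\begin{equation}
\sum\|a-\tilde a\|\leq n^{-2}.
\label{correction}
\end{equation}

Write $Z=[Z',z^0]$, where $z^0$ is the last column. By \cite[Theorem 5.39]{Ver}, for every $\sigma\geq0$ all $T$ singular values of $Z'$ lie within $C\sqrt T+\sigma$ of $\sqrt n$, with probability at least $1-2e^{-c\sigma^2}$. We fix $c_1$ so small that they lie in $[\frac12\sqrt n,\frac32\sqrt n]$ with probability at least $3/4$. We prove a) and b) on this event.

We have $\|Z\|\leq\frac32\sqrt n+\sqrt T\leq2\sqrt n$. Proposition \ref{filter} a) and \eqref{correction} imply, for each team and all $u$,
$$\sum(\tilde a^Tu)^2\leq9n\|u\|^2,\qquad\sum|\tilde a^Tu|\leq3n\|u\|.$$
An index belongs to at most $tN^{t-1}$ teams. By \eqref{assign}, $p_i$ is a seminorm of $\bar y$ bounded by $\|\cdot\|$, and $q_i$ is a nonnegative quadratic form of $\bar y$ bounded by $\frac12\|\cdot\|^2$. This proves a).

Let $y^*$ be the minimum norm solution of $Z'y=-z^0$. Then $\|y^*\|\leq2\sqrt{T/n}\leq1$ and $Z\bar y^*=0$. By Proposition \ref{filter} a), every emitted vector is orthogonal to $\bar y^*$. By \eqref{correction}, $\sum|\tilde a^T\bar y^*|\leq\sqrt2\,n^{-2}$ for each team. Now b) follows from the identities
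\begin{equation}
p(y)=\frac{1}{3tn}\cdot\frac{1}{N^t}\sum_\Gamma\sum|\tilde a^T\bar y|,\qquad
q(y)=\frac{1}{18tn}\cdot\frac{1}{N^t}\sum_\Gamma\sum(\tilde a^T\bar y)^2,
\label{averages}
\end{equation}
in which the inner sums are over the assigned vectors of $\Gamma$.

To prove c), say that a team \emph{misses} $y$ if $\sum|a^T\bar y|<\|\bar y\|/10$, where the sum is over all the vectors it emits. Fix a team, and draw $y$ from $\pi$ before the last round. Suppose that $\tr G\leq1$ at all times and that the team misses $y$. Then $\|M\bar y\|\geq0.9\|\bar y\|$ at all times, by Proposition \ref{filter} c). However, given any past with $\tr G\leq1$ and $\|M\bar y\|\geq0.9\|\bar y\|$, inequality \eqref{smallball} with $A=G$ and $W=(M\bar y)(M\bar y)^T$ shows that the next measurement of the last round satisfies
$$(a^T\bar y)^2\geq\frac{0.81}{50}\|\bar y\|^2>\frac{\|\bar y\|^2}{100}$$
with probability at least $1/24$. One such measurement excludes a miss. Together with Proposition \ref{trace}, this bounds the probability of a miss by $Sn^{-9}+(23/24)^b\leq n^{-8}$.

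We average over the teams and apply Markov's inequality twice. With probability at least $3/4$ over $Z$, the points missed by more than a quarter of the teams have $\pi$-measure at most $16n^{-8}\leq n^{-7}$. Fix a matrix $Z$ in this event and in the event on singular values.

In each round, the fraction of teams without an idle member is at most $2^{-t}\leq1/(4n)$. There are at most $n$ rounds, so at least three quarters of the teams have all their vectors assigned. Hence, for every $y$ outside the exceptional set, at least half of the teams have all their vectors assigned and do not miss $y$. For these teams, \eqref{correction}, $\|\bar y\|\geq1$ and the Cauchy--Schwarz inequality give
$$\sum|\tilde a^T\bar y|\geq\frac1{11},\qquad\sum(\tilde a^T\bar y)^2\geq\frac1{121n}.$$
Substituting into \eqref{averages} yields \eqref{large}.
\end{proof}

\begin{proof}[Proof of \eqref{mainquad}, and of \eqref{mainlip} for $\varepsilon>n^{-23}$]
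We run Algorithm RES in a dimension $m\leq n$ and regard $p_i,q_i$ as functions of the first $m$ coordinates. The player simulates the given method, answers it using the current $p_i$ (or $q_i$), and submits the resulting pins. At the end it names the point mass at the output $\hat x$. Here all points are projected onto $\mathbb{R}^m$.

Suppose that $Q\leq cNm/\ln^4m$, with $c$ small enough for Proposition \ref{game} to apply. By \eqref{rule}, the simulation is a valid run of the method on the final functions. Since $\pi$ is a point mass, \eqref{large} holds at $\hat x$. Using $t\leq2\ln m$, we obtain for large $m$
\begin{equation}
p(\hat x)-\min_\Omega p>\frac{1}{150\,m\ln m},\qquad q(\hat x)-\min_\Omega q>\frac{1}{20000\,m^2\ln m}.
\label{gaps}
\end{equation}

For \eqref{mainlip}, let $m\leq n$ be the largest integer with $150\,m\ln m\leq1/\varepsilon$. It is large if $n_0$ and $1/\varepsilon_0$ are large. By \eqref{gaps} the method fails, so accuracy $\varepsilon$ requires $Q>cNm/\ln^4m$. We have $\ln m\leq\ell$ and
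$$m\geq c\,\frac{\min\{1/\varepsilon,\,n\ln(1/\varepsilon)\}}{\ln(1/\varepsilon)}.$$
If $\varepsilon>n^{-23}$, then $\ln(1/\varepsilon)\leq23\ell$, and \eqref{mainlip} follows.

For \eqref{mainquad}, let $m\leq n$ be the largest integer with $20000\,m^2\ln m\leq1/\varepsilon$. Then $\ln m\leq\ell$, and either $m=n$ or $m\geq c(\varepsilon\ell)^{-1/2}$. The same argument gives \eqref{mainquad} for every $\varepsilon\leq\varepsilon_0$.
\end{proof}

\subsection{Improving the bound - high accuracy}

To obtain the factor $\ln(1/\varepsilon)$, we repeat the construction in a small ball around the current minimizer. Components that already have a pin in that ball are left unchanged. Proposition \ref{game} c) ensures that they are few, and we keep their curvature bounded so that they cannot hold the minimizer in place.

\begin{proposition}
Let $N\geq2$ and let $L\geq1$ be an integer. For every DVSS method with budget $Q\leq L\lfloor KN/6\rfloor$ there is a problem satisfying Assumption A\ref{lip}, and a valid run on it, such that $f(\hat x)-f^*>n^{-23L}$.
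\label{nest}
\end{proposition}

\begin{proof}
Put $\nu=n^{-4}$ and $\mu=\nu/125$. We proceed in $L$ stages. Each stage answers the next $\lfloor KN/6\rfloor$ evaluations, or all the remaining ones if there are fewer. At the start of each stage there is a ball $B(x_0,r)\subseteq\Omega$ such that:
\begin{itemize}
\item[(I1)] each $f_i$ is convex and $1$-Lipschitz on $\mathbb{R}^n$, and it is $C^2$ with $\mu I\preceq\nabla^2f_i\preceq I$ on $B(x_0,r)$;
\item[(I2)] $x_0$ minimizes $f$ over $\mathbb{R}^n$;
\item[(I3)] at most $n^{-5}N$ pins, counted with multiplicity, lie in $B(x_0,r)$.
\end{itemize}
Initially we take $f_i(x)=\sqrt{1+\|x\|^2}$, $x_0=0$ and $r=1$.

Consider one stage. Let $l_i$ be the affine function tangent to $f_i$ at $x_0$. By (I2), the average of the $l_i$ is constant. By (I1) and convexity,
\begin{align}
0\leq f_i(x)-l_i(x)&\leq\tfrac12\|x-x_0\|^2 &&\text{if }\|x-x_0\|\leq r,\label{inside}\\
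f_i(x)-l_i(x)&\geq\tfrac12\mu r\|x-x_0\| &&\text{if }\|x-x_0\|\geq r.\label{outside}
\end{align}
Call $i$ \emph{free} if it has no pin in $B(x_0,r)$ at the start of the stage. By (I3), the number $N'$ of free indices satisfies $N'\geq(1-n^{-5})N$. In particular, $N'\geq2$ and $N'\geq N/2$.

Put $\rho=n^{-5}r$ and write $x=x_0+\rho y$. We start a new copy of Algorithm RES for the free indices, in the variable $y$. With its current functions $q_i$, define for free $i$
\begin{gather*}
\psi_i(y)=\sqrt{1+q_i(y)+\nu\|y\|^2},\\
f_i^+(x)=\max\big\{f_i(x),\;l_i(x)+\rho^2\big(4+\psi_i(y)\big)\big\}.
\end{gather*}
For the other indices put $f_i^+=f_i$. The function $\psi_i$ is the norm of an affine map, so $f_i^+$ is convex.

The player answers the method using the current $f_i^+$ and submits the pins of the free indices to RES. There are at most $KN/6\leq KN'/3$ of them. In the last stage, $\pi$ is the point mass at the output. In the other stages, $\pi$ is uniform on all pins, old and new, that lie in $B(x_0,r)$, and it is arbitrary if there are none. In both cases $\pi$ is expressed in the variable $y$. We fix $Z$ as in Proposition \ref{game}, where $q$ is now the average over the free indices.

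By Proposition \ref{game} a), we have $1\leq\psi_i(y)\leq2+\|y\|$. The function $\psi_i$ is the composition of $\xi\mapsto\sqrt{1+\|\xi\|^2}$ with the affine map $y\mapsto(R_i\bar y,\sqrt\nu\,y)$. The Hessian of the former lies between $(1+\|\xi\|^2)^{-3/2}I$ and $I$. The squared singular values of the linear part of the latter lie in $[\nu,1]$. Therefore
\begin{equation}
\mu I\preceq\nabla^2\psi_i(y)\preceq I\qquad\text{for }\|y\|\leq3.
\label{hess}
\end{equation}

If $\|x-x_0\|\geq r$, then
$$\rho^2(4+\psi_i(y))\leq7\rho\|x-x_0\|\leq\tfrac12\mu r\|x-x_0\|,$$
and \eqref{outside} gives $f_i^+(x)=f_i(x)$. Thus the values at old pins are preserved. The values at new pins are preserved by RES, so the rule \eqref{rule} holds. A convex function that agrees with a $1$-Lipschitz function outside a bounded set is $1$-Lipschitz, as one sees by restricting it to lines. Hence each $f_i^+$ is $1$-Lipschitz.

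If $\|y\|\leq3$, then \eqref{inside} gives $f_i-l_i\leq4.5\rho^2<\rho^2(4+\psi_i)$. For free $i$ the second term of the maximum is therefore the active one. It follows that, for $\|y\|\leq3$, the average of the final $f_i^+$ equals a constant plus $\rho^2(N'/N)H(y)$, where
$$H(y)=\frac1{N'}\sum_{i\text{ free}}\big(\psi_i(y)-1\big)+\frac1{N'\rho^2}\sum_{i\text{ not free}}(f_i-l_i)(x_0+\rho y).$$
By \eqref{inside} and (I3), the second term lies in $[0,n^{-5}\|y\|^2]$. Using $\sqrt{1+\sigma}-1\leq\sigma/2$ and Proposition \ref{game} b), we obtain
$$H(y^*)\leq\tfrac12(n^{-5}+\nu)+n^{-5}\leq\nu.$$
On the sphere $\|y\|=2$ we have $H(y)\geq\sqrt{1+4\nu}-1>\nu$. Hence $H$ has a minimizer $y^+$ with $\|y^+\|<2$ and $H(y^+)\leq\nu$.

Set $x_0^+=x_0+\rho y^+$ and $r^+=\nu\rho=n^{-9}r$. By convexity, $x_0^+$ is a global minimizer of the new average, which gives (I2). The ball $B(x_0^+,r^+)$ lies in $B(x_0,3\rho)$, so (I1) follows from \eqref{hess} and the previous (I1).

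Since $\nabla^2H\preceq2I$, we have $H\leq\nu+\nu^2\leq2\nu$ on $B(y^+,\nu)$. There we also have $\psi_i-1\geq q_i/(\psi_i+1)\geq q_i/6$, and so
$$q(y)\leq6H(y)\leq12\nu<\frac{1}{5000\,tn^2}\qquad\text{for }y\in B(y^+,\nu).$$
By Proposition \ref{game} c), the new ball has $\pi$-measure at most $n^{-7}$. If this is not the last stage, the new ball thus contains at most $n^{-7}(n^{-5}N+KN/6)\leq n^{-5}N$ pins, which gives (I3).

In the last stage we conclude instead that $\hat x\notin B(x_0^+,r^+)$, where now $r^+=n^{-9L}$. We apply \eqref{outside} to the final functions and the final ball, and average over $i$. This gives
$$f(\hat x)-f^*\geq\tfrac12\mu\,n^{-18L}>n^{-23L},$$
which completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{mainlip} for $\varepsilon\leq n^{-23}$]
Take $L=\lfloor\ln(1/\varepsilon)/(23\ln n)\rfloor\geq1$, so that $n^{-23L}\geq\varepsilon$. By Proposition \ref{nest}, accuracy $\varepsilon$ requires
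$$Q>L\Big\lfloor\frac{KN}6\Big\rfloor\geq\frac{cNn\ln(1/\varepsilon)}{\ln^5n}.$$
Here $\ell=\ln n$, and the proof of Theorem \ref{main} is complete.
\end{proof}

\section{Comparison with full sample methods}

Since the results concern the worst case, we compare them with known guarantees and report no experiments. Each of the following methods evaluates all $N$ components at every iteration.

a) Under Assumption A\ref{lip}, the center of gravity method \cite{NY} has accuracy $\varepsilon$ after $O(n\ln(1/\varepsilon))$ iterations. It uses only values and subgradients.

b) Under Assumption A\ref{lip}, one can replace each $f_i$ by its Moreau envelope with parameter $\varepsilon$, as in \cite{WS}. This changes $f$ by at most $\varepsilon/2$. The gradient of each envelope is $1/\varepsilon$-Lipschitz and costs one proximal evaluation. The accelerated gradient method \cite{Nes} then needs $O(1/\varepsilon)$ iterations.

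c) Under Assumption A\ref{quad}, the accelerated gradient method needs $O(\varepsilon^{-1/2})$ iterations. Alternatively, evaluations at $n+1$ affinely independent points determine $f$ completely.

Combining these facts with Theorem \ref{main} gives the following result.

\begin{corollary}
Let $N\geq2$, $n\geq n_0$ and $0<\varepsilon\leq\varepsilon_0$. Under either Assumption A\ref{lip} or Assumption A\ref{quad}, some full sample method with accuracy $\varepsilon$ has a budget at most $C\ell^5$ times that of any DVSS method with the same accuracy. Under Assumption A\ref{lip} and for $\varepsilon\leq1/n$, the center of gravity method has this property with the factor $C\ln^6n$, without using proximal evaluations.
\end{corollary}

\begin{proof}
The first claim follows from a)--c). For the second, the function $\sigma/\ln\sigma$ is increasing for $\sigma\geq3$. Hence $1/\varepsilon\geq n\ln(1/\varepsilon)/\ln n$ whenever $1/\varepsilon\geq n$, and the claim follows from a) and \eqref{mainlip}.
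\end{proof}

Three limitations should be kept in mind. First, determinism is essential. The stochastic subgradient method reaches expected error $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations for any $N$ \cite{NY}. For a randomized method, Theorem \ref{main} only provides a hard problem for each fixed outcome of its random choices. Second, if only subgradients are available and $\varepsilon$ is much larger than $1/n$, the bound \eqref{mainlip} holds, but we do not claim that a full sample method attains it. Third, the components are black boxes, and the hard ones are built from many terms. The theorem does not contradict the savings observed in \cite{KKO} on particular hinge loss problems.

\section{Conclusions}

We determined the deterministic complexity of Lipschitz convex finite sums with subgradient and proximal evaluations, and of convex quadratic finite sums, up to a factor $O(\ln^5\min\{n,1/\varepsilon\})$. The result holds for every $N\geq2$ once $n$ and $1/\varepsilon$ exceed absolute constants. In particular, it covers samples that are much larger than the dimension. For $\varepsilon\leq1/n$ the Lipschitz bound is also nearly tight with subgradients alone. In these settings, a VSS strategy with a substantially better guarantee than the best full sample method must use randomness or further structure of the components. We did not try to optimize the power of the logarithm. It remains open whether the high accuracy complexity is exactly of order $Nn\ln(1/\varepsilon)$.

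\end{document}
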